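# Resampled Optimal Actions: A Short Proof of the Regret Bound for Distilled Thompson Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distilled Thompson sampling replaces online posterior sampling with a policy trained offline to imitate it. Namkoong, Daulton and Bakshy bounded its Bayes regret in batched contextual Gaussian process bandits by an information gain term plus a sum of single-period imitation errors. We give an elementary proof of this theorem that takes about a page. The main step redraws the optimal action within its cell of a partition, in a way that preserves its distribution. Confidence bounds, Gaussian tail estimates and continuity estimates for the posterior mean and variance then become unnecessary. Our bound is at least as strong as the original in every term, once two factors of 2 missing from the printed statement are restored. Examples show that both constants need correction. A few more lines remove the logarithmic factor multiplying the imitation error.

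## 1 Introduction

Thompson sampling [15] draws each action from the posterior distribution of the optimal action. This calls for inference and optimization at decision time, which is too slow for many online services. Namkoong, Daulton and Bakshy [6] proposed fitting an explicit policy to the Thompson sampler after each batch of data, and deploying that policy instead. Since the imitator collects the data on which later samplers are trained, its errors could in principle compound. The main regret theorem of [6], Theorem 1 there, shows that under a Gaussian process prior they only add up. That theorem is our subject. We do not treat the separate estimate in [6] of the statistical error of fitting the imitator.

**Methodology.** The usual way to handle a continuous action space is to round the optimal action to a grid. Rounding changes the distribution of the action, so one has to show that the posterior mean and standard deviation change little between nearby points. This is the longest part of the proof in [6].

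We instead keep the *cell* containing the optimal action and draw a fresh point from the action's conditional distribution in that cell. The new point is close to the old one, and it depends on the reward function only through a finite index. It also has exactly the same distribution, so the expected posterior mean and variance do not change.

**Theoretical contributions.** The proof uses two short lemmas. The first combines resampling with Jensen's inequality. The second bounds the total posterior variance in a batch by a determinant. Apart from elementary inequalities, we use only Pinsker's inequality and the textbook formulas for Gaussian posteriors and Gaussian mutual information. The resulting Theorem 1 has explicit constants, and its leading constant is optimal. Theorem 2 is an additional refinement in which the coefficient of the imitation error does not grow with the horizon.

## 2 Related work

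The proof in [6] follows the confidence bound decomposition of Russo and Van Roy [10]. It uses a sequence of grids, a Gaussian tail integral, and a Hölder estimate for the confidence bound. It then invokes a variance ratio bound of Desautels, Krause and Burdick [1] and a variance sum bound of Srinivas et al. [12].

We know of no other published proof of the batched imitation theorem. For exact sequential Thompson sampling, the simplest Gaussian process analysis we know is that of Takeno et al. [14]. It is very short for finitely many actions. On continuous domains it uses refining grids and Lipschitz continuity of the posterior standard deviation, the latter to justify a step left unproved in [4]. Takeno [13] gives a short proof of this continuity for general kernels. The shortest route to the theorem that we can assemble from the literature is therefore to combine [13, 14] with [1, 12] and a change of measure. Our proof keeps the change of measure and replaces the other steps as follows.

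| Step | Route through [1, 12, 13, 14] | This paper |
|---|---|---|
| Bias of the selected action | Tail bound, union bound, integration of the tail | Jensen's inequality |
| Continuous actions | Rounding, and a continuity lemma for the posterior standard deviation | Resampling, with no continuity lemma |
| Sum of variances | Comparison with sequential variances, then the sequential bound | One determinant inequality per batch |

The ingredients have precedents. Dong and Van Roy [2] and Gouverneur et al. [3] represent each cell of a partition by a random point, using specially constructed two-point distributions within an information ratio analysis. Our resampling is a simpler relative of that idea. The exponential moment step is the classical proof of the Gaussian maximal inequality; Russo and Zou [11] give selection bias bounds of this type. Petriconi, Menet and Vernade [8] also write the variances in a batch as a trace, and we claim no novelty for the matrix inequalities in Lemma 2. Our change of measure for square roots is a form of Okamoto's inequality [7].

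Theorem 2 uses Marton's coupling argument [5]. For sequential linear bandits with finitely many actions, Qin et al. [9] had already obtained an approximation term whose coefficient is independent of the horizon.

## 3 Batch imitation of Thompson sampling

We use the model of [6]. The action space is $\mathcal A\subseteq[0,r]^d$ and the context space is $\mathcal S$. The mean reward $f$ is a Gaussian process on $\mathcal A\times\mathcal S$ with mean $\mu$ and kernel $\Sigma$. In period $t$ the agent sees a context $S_t$, plays $A_t$, and receives
$$R_t=f(A_t,S_t)+\epsilon_t .$$
The contexts are i.i.d., the noises are i.i.d. $N(0,\sigma^2)$ with $\sigma>0$, and the contexts, noises and $f$ are independent. As in [6], a maximizer $A_t^\star$ of $f(\cdot,S_t)$ is assumed to exist, and all objects are assumed measurable.

The periods $1,\dots,T$ are divided into consecutive batches, whose lengths need not be known to the agent. Let $\tau(t)$ be the first period of the batch containing $t$, and let $H_t$ be the history before period $t$. Write
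$$\mathbb E_t[\cdot]=\mathbb E[\,\cdot\mid H_{\tau(t)},S_t].$$

The *Thompson sampling policy* $\bar\pi_{\tau(t)}(\cdot\mid S_t)$ is the conditional law of $A_t^\star$ given $(H_{\tau(t)},S_t)$. The agent uses fresh randomness to draw $A_t$ from an *imitation policy* $\pi_{\tau(t)}(\cdot\mid S_t)$, which may depend on $H_{\tau(t)}$ in any way. We define the Bayes regret and the imitation errors by
$$\operatorname{BayesRegret}(T,\pi)=\sum_{t=1}^T\mathbb E\big[f(A_t^\star,S_t)-f(A_t,S_t)\big],$$
$$D_t=D_{\rm kl}\big(\bar\pi_{\tau(t)}(\cdot\mid S_t)\,\|\,\pi_{\tau(t)}(\cdot\mid S_t)\big),\qquad \delta_t=\sqrt{\tfrac12\mathbb E[D_t]} .$$

Actions depend on $f$ only through earlier rewards. Hence, given $(H_{\tau(t)},S_t)$, the process $f$ is Gaussian with the usual posterior kernel
$$\Sigma_{\tau(t)}(x,x')=\Sigma(x,x')-k(x)^\top(K+\sigma^2I)^{-1}k(x'). \tag{1}$$
Here $K$ is the prior covariance matrix at the points $(A_j,S_j)$ with $j<\tau(t)$, and $k(x)$ lists their prior covariances with $x$. We denote the posterior mean and variance of $f(a,S_t)$ by $m_t(a)$ and $v_t(a)$.

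## 4 Resampling controls regret

### 4.1 Regret decomposition

Given $(H_{\tau(t)},S_t)$, the action $A_t$ is independent of $f$. Therefore
$$\mathbb E_t[f(A_t^\star,S_t)-f(A_t,S_t)]
=\underbrace{\mathbb E_t[f(A_t^\star,S_t)-m_t(A_t^\star)]}_{\text{(a): selection bias}}
+\underbrace{\mathbb E_t[m_t(A_t^\star)-m_t(A_t)]}_{\text{(b): policy mismatch}} . \tag{2}$$
Pinsker's inequality handles term (b), and the next lemma handles term (a). We write $\mathbb E_p[g]=\int g\,dp$. See Appendix A for the proof.

**Lemma 1.** *Let $F$ be a Gaussian process on $\mathcal A$ with mean function $m$ and bounded variance function $v$. Suppose its paths are $\Lambda$-Lipschitz in $\|\cdot\|_1$, where $\Lambda$ is an integrable random variable. Let $\mathcal A$ be partitioned into at most $N$ measurable cells of $\ell_1$-diameter at most $h$. Then every random action $X$ with law $p$, however it depends on $F$, satisfies*
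$$\mathbb E[F(X)-m(X)]\le h\,\mathbb E[\Lambda]+\sqrt{2\,\mathbb E_p[v]\log N}.$$

### 4.2 Regret bounds for contextual Gaussian processes

For a list $\mathcal X$ of points of $\mathcal A\times\mathcal S$, let $\Sigma[\mathcal X]$ be the corresponding kernel matrix. As usual, points may repeat. The mutual information between the values of $f$ on $\mathcal X$ and their noisy observations is $\frac12\log\det(I+\sigma^{-2}\Sigma[\mathcal X])$. The maximal information gain is thus
$$\gamma_T=\sup_{|\mathcal X|=T}\tfrac12\log\det\big(I+\sigma^{-2}\Sigma[\mathcal X]\big).$$
Assumption A of [6] limits the conditional information gain of one batch to $\frac12\log\eta_B$. By the same formula, it reads as follows.

**Assumption A.** *Every batch has at most $B$ periods. Almost surely, for all $t\le T$ and all $|\mathcal X|\le B$,*
$$\det\big(I+\sigma^{-2}\Sigma_{\tau(t)}[\mathcal X]\big)\le\eta_B .$$

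This assumption controls the variances at the played actions directly.

**Lemma 2.** *Under Assumption A, $\sum_{t=1}^T v_t(A_t)\le2\sigma^2\eta_B\gamma_T$ almost surely.*

Following [6], set
$$c_1=\sup|\mu|,\qquad c_2=\sup\Sigma,\qquad L^2=\mathbb E\Big[\sup_{a,s}f(a,s)^2\Big],\qquad
L_f=\sup_s\sup_{a\ne a'}\frac{|f(a,s)-f(a',s)|}{\|a-a'\|_1}.$$
We abbreviate $\ell=d\log(Trd)$. We take $Trd\ge1$, since $\ell$ appears under a square root both here and in [6].

**Theorem 1.** *Let Assumption A hold, and let $c_1$, $c_2$ and $\mathbb E[L_f^2]$ be finite. Then every batch policy $\pi$ satisfies*
$$\operatorname{BayesRegret}(T,\pi)\le 2\,\mathbb E[L_f]+2\sigma\sqrt{T\eta_B\gamma_T\,\ell}+\big(2L+\sqrt{2c_2\ell}\big)\sum_{t=1}^T\delta_t . \tag{3}$$

See Appendices B.1 and B.2 for the proofs of Lemma 2 and Theorem 1.

**Recovering the original bound.** Under the same hypotheses, the bound printed in [6] is
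$$C\,\mathbb E[L_f]+Cc_2+Cd\log(rd)\Big(c_1\sqrt{\mathbb E[L_f]}+c_3\sqrt{\mathbb E[L_f^2]}\Big)+\Gamma+\big(L+\sqrt{c_2\beta_T}\big)\sum_{t=1}^T\delta_t . \tag{4}$$
Here $C$ is universal, $c_3$ is a constant that the statement leaves undefined, and
$$\Gamma=\Big(\frac{T\eta_B\gamma_T\,\ell}{\log(1+\sigma^{-2})}\Big)^{1/2},\qquad \beta_T=2\log\big((T^4rd)^dT^2\big)\ge2\ell .$$
Two numerical factors are missing from (4).

- The proof in [6] gives the leading term $\big(2T\eta_B\gamma_T\beta_T/\log(1+\sigma^{-2})\big)^{1/2}$, which is at least $2\Gamma$.
- That proof quotes Pinsker's inequality for $[-1,1]$-valued functions without its factor 2. Restoring the factor turns $L$ into $2L$.

Appendix C shows that (4) is false if the coefficient of $\Gamma$ is below 2, or if the coefficient of $L$ is below 1.8.

Since $\sigma^2\le1/\log(1+\sigma^{-2})$ and $2\ell\le\beta_T$, the bound (3) implies (4) term by term, with $2\Gamma$, $2L$ and $C=2$. It does so without the second and third terms of (4), so the value of $c_3\ge0$ is immaterial. (When $rd<1$ the third term is negative and must be dropped in any case. Adding a large constant to $f$ sends it to $-\infty$ without changing the regret of exact Thompson sampling.)

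**Removing the logarithm.** Lemma 1 does not require $X$ to be optimal. Applying it to an action coupled with $A_t^\star$ gives the following refinement, proved in Appendix B.3.

**Theorem 2.** *Under the hypotheses of Theorem 1, the bound (3) also holds with $4L$ in place of $2L+\sqrt{2c_2\ell}$.*

## 5 Discussion

The continuity estimates in earlier proofs compensate for the change of distribution caused by rounding, and resampling avoids that change. The geometry of the action space enters only through the number and diameter of the cells, so the argument carries over to any totally bounded metric space. The dependence on $\eta_B$ is the same as in [6], and the bounds on $\gamma_T$ and $\eta_B$ used there can be inserted into (3) unchanged.

## Appendix A. Proof of Lemma 1

For each cell $Q_i$ with $p(Q_i)>0$, draw $Y_i\sim p(\cdot\mid Q_i)$ independently of $(F,X)$. Let $J$ be the index of the cell containing $X$, and put $Y=Y_J$. Then $\|X-Y\|_1\le h$, and $Y$ has law $\sum_ip(Q_i)\,p(\cdot\mid Q_i)=p$. In particular $\mathbb E[m(X)]=\mathbb E[m(Y)]$. With $G=F-m$, this gives
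$$\mathbb E[G(X)]-\mathbb E[G(Y)]=\mathbb E[F(X)-F(Y)]\le h\,\mathbb E[\Lambda].$$

Each $Y_i$ is independent of $F$, so given $Y_i$ the variable $G(Y_i)$ is $N(0,v(Y_i))$. For $\lambda>0$, Jensen's inequality gives
$$\exp\Big(\lambda\mathbb E[G(Y)]-\tfrac{\lambda^2}2\mathbb E_p[v]\Big)
\le\mathbb E\big[e^{\lambda G(Y)-\lambda^2v(Y)/2}\big]
\le\sum_i\mathbb E\big[e^{\lambda G(Y_i)-\lambda^2v(Y_i)/2}\big]\le N .$$
Thus $\mathbb E[G(Y)]\le\lambda^{-1}\log N+\frac\lambda2\mathbb E_p[v]$. Take the infimum over $\lambda$. $\diamond$

## Appendix B. Proof of regret bounds

### B.1 Proof of Lemma 2

Let $K_b$ be the matrix of the posterior kernel from the start of batch $b$, evaluated at the points $(A_t,S_t)$ of that batch. Its trace is the sum of $v_t(A_t)$ over the batch. Put $\Delta_b=\det(I+\sigma^{-2}K_b)$, so that $1\le\Delta_b\le\eta_B$.

The eigenvalues $\lambda_j\ge0$ of $\sigma^{-2}K_b$ satisfy $1+\sum_j\lambda_j\le\prod_j(1+\lambda_j)$. Together with $x-1\le x\log x$, this yields
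$$\sigma^{-2}\operatorname{tr}K_b\le\Delta_b-1\le\Delta_b\log\Delta_b\le\eta_B\log\Delta_b .$$

Let $\mathcal X$ list all $T$ played points. By (1), the matrices $I+\sigma^{-2}K_b$ are the successive Schur complements in the block elimination of $I+\sigma^{-2}\Sigma[\mathcal X]$. Hence
$$\sum_b\log\Delta_b=\log\det(I+\sigma^{-2}\Sigma[\mathcal X])\le2\gamma_T .$$
Summing the first display over $b$ proves the lemma. $\diamond$

### B.2 Proof of Theorem 1

We may assume that every $\delta_t$ is finite. Cut $[0,r]^d$ into $n^d$ equal cubes, where $n=\lfloor Trd\rfloor\ge Trd/2$. This partitions $\mathcal A$ into at most $e^\ell$ cells of diameter at most $rd/n\le2/T$.

Put $M_t=\sup_a|f(a,S_t)|$, so that $\mathbb E[M_t^2]\le L^2$. For any fixed action $a_0$ we have $M_t\le|f(a_0,S_t)|+rdL_f$, so all expectations below are finite.

Fix $t$ and condition on $(H_{\tau(t)},S_t)$. Let $p$ and $q$ be the conditional laws of $A_t^\star$ and $A_t$. Lemma 1, applied to $F=f(\cdot,S_t)$ and $X=A_t^\star$, bounds the first term of (2):
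$$\text{(a)}\le\tfrac2T\,\mathbb E_t[L_f]+\sqrt{2\ell\,\mathbb E_p[v_t]} . \tag{5}$$
Since $|m_t|\le\mathbb E_t[M_t]$, Pinsker's inequality $\int|dp-dq|\le2\sqrt{D_t/2}$ bounds the second:
$$\text{(b)}\le2\,\mathbb E_t[M_t]\sqrt{D_t/2}. \tag{6}$$

It remains to replace $p$ by $q$ in (5). With $u=\sqrt{dp/dq}$,
$$D_t=\mathbb E_q[2u^2\log u-u^2+1]\ge2\,\mathbb E_q[(u-1)_+^2]. \tag{7}$$
Indeed, the first integrand is nonnegative, both integrands vanish at $u=1$, and for $u\ge1$ their derivatives satisfy $4u\log u\ge4(u-1)$. Now $u\le1+(u-1)_+$ and $v_t\le c_2$, so the triangle inequality in $L^2(q)$ gives
$$\sqrt{\mathbb E_p[v_t]}=\|u\sqrt{v_t}\|_{L^2(q)}\le\sqrt{\mathbb E_q[v_t]}+\sqrt{c_2D_t/2}. \tag{8}$$

Combine (2), (5), (6) and (8), and take expectations. By Cauchy–Schwarz,
$$\mathbb E[f(A_t^\star,S_t)-f(A_t,S_t)]\le\tfrac2T\,\mathbb E[L_f]+\sqrt{2\ell\,\mathbb E[v_t(A_t)]}+\big(2L+\sqrt{2c_2\ell}\big)\delta_t .$$
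Sum over $t$. By Cauchy–Schwarz and Lemma 2, the middle terms add up to at most $\sqrt{2\ell T\cdot2\sigma^2\eta_B\gamma_T}$, which gives (3). $\diamond$

### B.3 Proof of Theorem 2

Keep the conditioning and notation of B.2. Given $(F,A_t^\star)$, set $X=A_t^\star$ with probability $\min\{1,u(A_t^\star)^{-2}\}$. Otherwise draw $X$ from the probability measure proportional to $(1-u^2)_+\,dq$. The second case has total probability $\mathbb E_q[(1-u^2)_+]$, so $X$ has law
$$\min\{u^2,1\}\,dq+(1-u^2)_+\,dq=dq .$$
The conditional regret in period $t$ therefore equals
$$\mathbb E_t[F(X)-m_t(X)]+\mathbb E_t[F(A_t^\star)-F(X)].$$

By Lemma 1, the first term is at most $\frac2T\mathbb E_t[L_f]+\sqrt{2\ell\,\mathbb E_q[v_t]}$. The second is at most
$$2\,\mathbb E_t\big[M_t\,(1-u(A_t^\star)^{-2})_+\big]
\le2\sqrt{\mathbb E_t[M_t^2]\;\mathbb E_q[(u-u^{-1})_+^2]}
\le4\sqrt{\mathbb E_t[M_t^2]\,D_t/2}.$$
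Here we used Cauchy–Schwarz, then $u-u^{-1}\le2(u-1)$ for $u\ge1$, and then (7). The last expression has expectation at most $4L\delta_t$. Sum over $t$ as in B.2. $\diamond$

## Appendix C. Examples for the constants

These examples are not used in the proofs. Both have $r=d=1$ and a single context, so the third term of (4) vanishes.

**Example 1 (Leading term).** Let $\mathcal A=\{1/n,2/n,\dots,1\}$, with independent $N(0,1)$ mean rewards. Run exact Thompson sampling in a single batch of length $T=B=\lceil n\log n\rceil$, and let $\sigma=T$. Then $\delta_t=0$ and the actions are independent of $f$. As $n\to\infty$,
$$\operatorname{BayesRegret}(T,\pi)=T\,\mathbb E[\max_af(a)]=(1+o(1))\,T\sqrt{2\log n}.$$

For $|\mathcal X|\le T$ we have $\log\det(I+\sigma^{-2}\Sigma[\mathcal X])\le\sigma^{-2}\operatorname{tr}\Sigma[\mathcal X]\le1/T$. So $\gamma_T\le1/(2T)$, and we may take $\eta_B=e^{1/T}$. It follows that
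$$\Gamma\le\big(\tfrac12+o(1)\big)\,T\sqrt{2\log n}.$$
The remaining terms are negligible, because $c_2=1$ and $\mathbb E[L_f]\le2n\,\mathbb E[\max_a|f(a)|]=O(n\sqrt{\log n})$. Hence no coefficient of $\Gamma$ below 2 is valid in (4), and the leading constant in (3) is optimal. $\diamond$

**Example 2 (Imitation term).** Let $\mathcal A=\{0,1\}$ and $\Sigma=0$, with $f(0)=1$ and $f(1)=-1$. Let the imitation class consist of the single policy that plays action 1 with probability $0.7$. Its regret is $1.4\,T$.

Here $c_2=\Gamma=0$, $L=1$, $L_f=2$ and $\delta_t=\sqrt{\frac12\log(10/3)}<0.776$. Even with $1.8L$ in place of $L$, the bound (4) is at most $2C+1.397\,T$, which is less than the regret for large $T$. $\diamond$
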